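# A Short Proof of the Convergence Rates for Weighted Non-Negative Least Squares with Implicit Points

Claude

*Autonomous unpublished manuscript*

The weighted non-negative least-squares (NNLS) problem asks for the point of a finitely generated cone that is closest to a given target. For implicitly known generators, Fattahi, Dasu, and Ahmadi proposed a Frank-Wolfe type algorithm and proved that its upper bound, and eventually its lower bound, lie within $O(1/k)$ of the optimal value after $k$ iterations. In this paper, we prove both guarantees by one elementary argument. First, a sign check on the generators shows that the two bounds enclose the optimal value. Second, expanding a single square gives a telescoping inequality for their difference. No curvature constant, extreme point, limiting argument, or earlier convergence theorem is needed. The constants improve, and the lower bound guarantee holds from the first iteration. We also give short proofs of the two structural theorems on which the algorithm rests.

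*Keywords:* Non-Negative Least-Squares, Frank-Wolfe, Convergence Rate, Lower Bound.

## 1. Introduction

In the non-negative least-squares (NNLS) problem, a target in $\mathbb R^n$ is approximated by a non-negative combination of finitely many points. Fattahi et al. (2019a) consider a weighted version in which these points are too numerous to list, such as the integer solutions of a mixed-integer program. Their motivation comes from automobile production, where the points are the feasible car configurations and the target is a demand forecast (Fattahi et al. 2019b).

Their method intersects the cone with a hyperplane and applies a variant of the algorithm of Frank and Wolfe (1956) to the intersection. Their main result, stated as their Theorems 3 and 4, is that the resulting upper and lower bounds both converge at rate $O(1/k)$, with explicit constants. The proof treats the two bounds separately. It uses an extreme-point argument, five lemmas, and two convergence theorems from the Frank-Wolfe literature (Jaggi 2013).

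We estimate the difference of the two bounds directly. The whole proof consists of Proposition 1 and Lemmas 1 and 2 below, each a few lines long. It recovers both theorems in full. For the lower bound, it also removes the unspecified waiting period and reduces the constant from 27 to 4.

Several ingredients are classical. Lower bounds on a distance obtained from a supporting hyperplane appear in Gilbert (1966). Tracking the difference between the objective value and the best lower bound, and telescoping it with weights $k(k+1)$, is done by Freund and Grigas (2016); see also Peña (2023) for the analysis of this difference. Our expansion of the square around the target, and our treatment of its cross term, follow Barron et al. (2008, Theorems 2.3 and 2.4), who build on Lee et al. (1996). They compare the iterates with a fixed approximant and do not study a computed lower bound. Our contribution is to observe that the algorithm's own lower bound can take the place of that approximant's error, and that one linear inequality handles the unbounded feasible region.

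Section 2 states the problem. Section 3 describes the method and proves that its lower bound is valid. Section 4 establishes the convergence rates, and section 5 compares the proof with the earlier ones. Section 6 summarizes.

## 2. Problem Description

Let $\mathcal Y\subseteq\mathbb R^n$ be a set of $m<\infty$ points, let $\hat z\in\mathbb R^n$, and let $W$ be an invertible $n\times n$ matrix. We keep the assumptions of Fattahi et al. (2019a):

- (i) $(Wy)^T(Wy')\ge0$ for all $y,y'\in\mathcal Y$;
- (ii) $\mathcal Y$ contains a nonzero point;
- (iii) $\hat z\neq0$.

Write $\mathcal{CC}(\cdot)$ for the generated convex cone, $\mathcal{CH}(\cdot)$ for the convex hull, and $\|\cdot\|$ for the Euclidean norm. The problem is

$$\text{(P1):}\qquad \min\ \|W(z-\hat z)\|^2\quad\text{s.t. } z\in\mathcal{CC}(\mathcal Y).$$

We abbreviate

$$a:=W\hat z,\qquad \Pi:=\|a\|^2>0,\qquad \mathcal K:=\mathcal{CC}(\{Wy:y\in\mathcal Y\}).$$

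By bilinearity, assumption (i) gives

$$u^Tu'\ge0\qquad\text{for all }u,u'\in\mathcal K.\tag{1}$$

## 3. Solution Methodology

The surrogate problem, the algorithm, and the statements in this section are due to Fattahi et al. (2019a). We prove the statements from the definitions.

### 3.1. Surrogate Problem

Let $\mathcal F:=\{z\in\mathcal K:a^Tz=\Pi\}$, which may be unbounded. The surrogate problem is

$$\text{(P2):}\qquad \min\ f(z):=\|z-a\|^2\quad\text{s.t. } z\in\mathcal F.$$

Expanding the square gives

$$f(z)=\|z\|^2-\Pi\qquad\text{for all }z\in\mathcal F.\tag{2}$$

A finitely generated cone is closed, and a nonempty closed convex set has exactly one point nearest to $a$. Hence (P2), when feasible, has a unique optimal solution $z^{**}$.

The next result is Theorem 1 of Fattahi et al. (2019a). It explains why solving (P2) suffices, and it is not used in the convergence proof.

**Theorem 1.** *(a) The origin solves (P1) exactly when $\mathcal F=\emptyset$. (b) If $\mathcal F\ne\emptyset$, the unique optimal solution of (P1) is $z^*=\frac{\Pi}{\|z^{**}\|^2}W^{-1}z^{**}$.*

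**Proof.** After the change of variables given by $W$, (P1) minimizes $\|u-a\|^2$ over $u\in\mathcal K$. The origin has value $\Pi$, and every $u$ with $a^Tu\le0$ has value at least $\Pi$. The other points of $\mathcal K$ are exactly the points $tz$ with $t>0$ and $z\in\mathcal F$. For these,

$$\|tz-a\|^2=\Pi-\frac{\Pi^2}{\|z\|^2}+\|z\|^2\Big(t-\frac{\Pi}{\|z\|^2}\Big)^2.$$

Thus a value below $\Pi$ occurs exactly when $\mathcal F\neq\emptyset$, which proves (a). In that case, the minimum is attained exactly when $t=\Pi/\|z\|^2$ and $z$ has least norm in $\mathcal F$. By (2), the latter means $z=z^{**}$, which proves (b). □

### 3.2. The Algorithm

From now on, assume $\mathcal F\ne\emptyset$. Then $a^TWy>0$ for some $y\in\mathcal Y$, so the rescaled generators

$$\mathcal V:=\Big\{\frac{\Pi}{a^TWy}\,Wy\ :\ y\in\mathcal Y,\ a^TWy>0\Big\}$$

form a nonempty finite subset of $\mathcal F$.

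**Algorithm 1.** Choose $z^{(0)}\in\mathcal V$ and set $L_0:=0$. For $k=0,1,2,\dots$:

1. Let $z^{*(k)}$ minimize $f$ over $\mathcal{CH}(\{z^{(0)},\dots,z^{(k)}\})$. Set $p_k:=z^{*(k)}-a$ and $U_k:=f(z^{*(k)})=\|p_k\|^2$.
2. Let $z^{(k+1)}$ be any solution of the subproblem $\mathcal M(k)$: $\min_{v\in\mathcal V}p_k^Tv$.¹ Set $q_k:=z^{(k+1)}-a$.
3. Set $\ell_k:=\max\{0,p_k^Tq_k\}/\|p_k\|$ and $L_{k+1}:=\max\{L_k,\ell_k^2\}$.

The algorithm stops once $U_k-L_k$ or $U_k-L_{k+1}$ is at most a tolerance $\varepsilon$. For the analysis, we let it run forever and put $\ell_k:=0$ when $p_k=0$.² Since $z^{*(k)}\in\mathcal F$, we always have $U_k\ge f(z^{**})$.

### 3.3. Analysis of the Subproblem

The following proposition shows that searching $\mathcal V$ in place of $\mathcal F$ loses nothing, and that $L_k$ is therefore a lower bound.

**Proposition 1.** *For every $k\ge0$, the point $z^{(k+1)}$ minimizes $p_k^Tz$ over $z\in\mathcal F$, and $L_k\le f(z^{**})$.*

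**Proof.** Let $x:=z^{*(k)}$ and $\mu:=x^Tz^{(k+1)}$. On $\mathcal F$ we have $p_k^Tz=x^Tz-\Pi$, so $\mu=\min_{v\in\mathcal V}x^Tv$. Every generator $u=Wy$ satisfies

$$\Pi\,x^Tu\ \ge\ \mu\,a^Tu.\tag{3}$$

If $a^Tu>0$, this holds because $\Pi u/(a^Tu)\in\mathcal V$. If $a^Tu\le0$, it holds because $x^Tu\ge0$ and $\mu\ge0$, by (1).

Being linear in $u$, inequality (3) extends to $\mathcal K$. For $u\in\mathcal F$ it reads $x^Tu\ge\mu$, which is the first claim. Consequently,

$$p_k^Tq_k\le p_k^T(z^{**}-a)\le\|p_k\|\sqrt{f(z^{**})}.$$

Hence $\ell_k^2\le f(z^{**})$ for every $k$, and the second claim follows. □

Theorem 2 of Fattahi et al. (2019a) adds that some minimizer in $\mathcal V$ is an extreme point of $\mathcal F$. We do not need this fact, but Appendix A proves it for completeness.

## 4. Convergence Rate Guarantee

The constant that governs both bounds is

$$R^2:=\max_{v\in\mathcal V}\|v\|^2=(\hat z^TW^TW\hat z)^2\max_{y\in\mathcal Y,\ \hat z^TW^TWy>0}\frac{y^TW^TWy}{(\hat z^TW^TWy)^2}.$$

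By the *binary case* we mean that $W$ is the identity, $\mathcal Y\subseteq\{0,1\}^n$, and $\hat z\in[0,1]^n$. In that case, let $\hat z_{\min}$ be the smallest positive entry of $\hat z$, let $\Delta$ count its zero entries, and put

$$B:=\Big(\frac{\hat z^T\hat z}{\hat z_{\min}}\Big)^2(1+\Delta).$$

### 4.1. Convergence of the Gap

**Theorem 2 (Convergence of Both Bounds).** *For every $k\ge1$, Algorithm 1 satisfies*

$$L_k\ \le\ f(z^{**})\ \le\ U_k\ \le\ L_k+\frac{4R^2}{k+1}.$$

*In the binary case, the same holds with $B$ in place of $R^2$.*

We use two lemmas, the second only for the binary case. Write $G_k:=U_k-L_k$.

**Lemma 1.** *For every $k\ge0$, we have $(k+1)(k+2)\,G_{k+1}\le k(k+1)\,G_k+4R^2$.*

**Proof.** By (2), $\|q_k\|^2\le R^2$. By step 3 of the algorithm,

$$2p_k^Tq_k\le2\|p_k\|\ell_k\le\|p_k\|^2+\ell_k^2\le U_k+L_{k+1}.$$

The point $(kz^{*(k)}+2z^{(k+1)})/(k+2)$ is a candidate for $z^{*(k+1)}$ in step 1. Therefore,

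$$(k+2)^2U_{k+1}\ \le\ \|kp_k+2q_k\|^2\ \le\ k^2U_k+2k(U_k+L_{k+1})+4R^2.\tag{4}$$

Since $0\le L_k\le L_{k+1}$, we have $(k+2)^2L_{k+1}\ge k(k+2)L_k+2kL_{k+1}$. Subtracting this from (4) leaves

$$(k+2)^2G_{k+1}\le k(k+2)G_k+4R^2.$$

Multiplying by $(k+1)/(k+2)<1$ gives the result. □

**Lemma 2.** *In the binary case, $R^2\le B$.*

**Proof.** Take $y\in\mathcal Y$ with $\hat z^Ty>0$, and let $r\ge1$ count the indices with $y_i=1$ and $\hat z_i>0$. Then $y^Ty\le r+\Delta\le r^2(1+\Delta)$ and $\hat z^Ty\ge r\hat z_{\min}$. Hence $y^Ty/(\hat z^Ty)^2\le(1+\Delta)/\hat z_{\min}^2$. □

**Completing the Proof of Theorem 2.** The first two inequalities were proved in section 3. Summing Lemma 1 over iterations $0,\dots,k-1$ gives $k(k+1)G_k\le4kR^2$, which is the third. Lemma 2 gives the binary case. □

### 4.2. Upper and Lower Bound Convergence

Theorem 3 of Fattahi et al. (2019a) asserts that $U_k-f(z^{**})\le8R^2/(k+2)$ for $k\ge1$. Theorem 2 gives

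$$U_k-f(z^{**})\ \le\ \frac{4R^2}{k+1}\ \le\ \frac{8R^2}{k+2}\qquad\text{for all }k\ge1.$$

Their Theorem 4 asserts that there is a $K^*$ such that $f(z^{**})-L_{k+1}\le8\beta R^2/(k+2)$ for all $k\ge K^*$, where $\beta=3.375$. Theorem 2, applied at iteration $k+1$, gives

$$f(z^{**})-L_{k+1}\ \le\ \frac{4R^2}{k+2}\qquad\text{for all }k\ge0.$$

Thus one may take $K^*=0$ and $\beta=1/2$. The second part of each of their theorems replaces $R^2$ by $B$ in the binary case, and follows in the same way. For $\varepsilon>0$, the algorithm stops no later than iteration $\lceil4R^2/\varepsilon\rceil$.

We remark that Theorem 2 is sharp up to the factor 4, by the standard simplex example (see Jaggi 2013). Let $W$ be the identity, let $\mathcal Y$ consist of the $n$ standard unit vectors, and let $\hat z=(1/n,\dots,1/n)$. Then $\mathcal V=\mathcal Y$, $R=1$, and $f(z^{**})=0$. The point $z^{*(k)}$ has at most $k+1$ nonzero entries, and they sum to 1. By (2), $U_k\ge1/(k+1)-1/n$, where $n$ can be arbitrarily large.

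## 5. Comparison with Earlier Proofs

The table shows what replaces each part of the original proof. The numbering in each column is that of the respective paper.

| Task | Fattahi et al. (2019a) | This paper |
|---|---|---|
| Unbounded feasible region | Theorem 2, using two results on extreme points | Inequality (3) |
| Upper bound rate | Curvature estimate (Lemma 1) and the cited Frank-Wolfe rate | Inequality (4), summed |
| Lower bound rate | Lemmas 3–5, convergence of the iterates, and a cited duality-gap theorem | The same sum |
| Binary case | A monotonicity inequality for sorted entries (Lemma 2) | A count of the ones in $y$ |

We know of no other published proof of these two theorems. The shortest alternative that we can assemble from the literature starts from Freund and Grigas (2016, Bound 3.1) or Peña (2023, Theorem 1). These results bound the difference between the objective value and the best *linearization* bound in terms of a curvature constant. In addition to the proof of that bound, this route requires four steps:

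1. Show that restricting (P2) to $\mathcal{CH}(\mathcal V)$ preserves the optimal value.
2. Bound the curvature constant through the diameter of $\mathcal{CH}(\mathcal V)$.
3. Show that $L_k$ dominates the linearization bounds.
4. Transfer the analysis from a step along a segment to minimization over the whole convex hull.

With the curvature estimate of Fattahi et al. (2019a), the outcome is $G_k\le8R^2/(k+3)$.

Our recurrence is of the same type, but it is reached without these intermediate objects. The first step is absorbed into the validity of $L_k$, which must be proved in any case. The other three steps and the descent estimate are replaced by (4), which involves only quantities that the algorithm computes and the constant $R$. The resulting bound $4R^2/(k+1)$ equals $8R^2/(k+3)$ at $k=1$ and is smaller afterwards.

## 6. Conclusions

The convergence guarantees of Fattahi et al. (2019a) follow from two independent facts. Assumption (i) and the optimality of the subproblem solutions ensure that the bounds enclose the optimal value. The definition of the lower bound, together with minimization over the convex hull, forces the bounds to within $4R^2/(k+1)$ of each other. Separating these facts yields both rates at once, at every iteration and with smaller constants.

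## Endnotes

1. Fattahi et al. (2019a) first pose the subproblem over $\mathcal F$. In their subsection 3.3, they restrict it to the feasible points of the form $\lambda Wy$ with $\lambda\ge0$, which are the points of $\mathcal V$. Their convergence theorems concern this restricted form. They write $L^{(k)}$ for our $L_k$.
2. If $p_k=0$, the actual algorithm stops before computing $\ell_k$. Every actual run is therefore an initial segment of a run analyzed here.

## Appendix A: Extreme Solutions of the Subproblem

We use the fact that a nonempty closed convex subset of $\mathbb R^n$ containing no line has an extreme point (Bertsekas 2009, Proposition 2.1.2). Fattahi et al. (2019a) use it for the same purpose.

**Proposition 2.** *For every $k\ge0$, some minimizer of $p_k^Tz$ over $\mathcal F$ is an extreme point of $\mathcal F$ and belongs to $\mathcal V$.*

**Proof.** By Proposition 1, the minimizers form a nonempty closed face of $\mathcal F$. This face contains no line: if $z\pm td\in\mathcal K$ for all $t$, then (1) gives $\|z\|^2\ge t^2\|d\|^2$ for all $t$, so $d=0$. The face therefore has an extreme point $z$, which is also extreme in $\mathcal F$.

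Since $a^Tz>0$, any representation of $z$ as a non-negative combination of generators uses some $Wy$ with $a^TWy>0$. Thus $z=\theta v+u$ with $\theta>0$, $v\in\mathcal V$, and $u\in\mathcal K$. The point $z':=z+\theta(z-v)=u+\theta z$ lies in $\mathcal F$, and $z=(z'+\theta v)/(1+\theta)$. As $z$ is extreme, $z=v$. □
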